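\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Cnc}{C_{\mathrm{nc}}}
\newcommand{\Cre}{C_{\mathrm{re}}}
\newcommand{\Rc}{R_{\mathrm{c}}^{X'}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\qd}{q_{\mathrm{d}}}
\newcommand{\qi}{q_{\mathrm{i}}}
\newcommand{\rl}{r_{\mathrm{lost}}}
\newcommand{\rk}{r_{\mathrm{kept}}}

\title{The Cost of Insertions and Deletions\\ in DNA Data Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data embedded in DNA are corrupted by substitutions, and also by insertions and deletions (indels), which destroy synchronisation. We study the Shannon capacity under Kimura substitutions and independent single-base indels. We assume that inserted bases are uniform, that insertions are no more frequent than deletions, and that a transition is at least as likely as each transversion. For noncoding DNA we give an explicit upper bound and determine its relative gap to capacity, up to absolute constant factors, for all parameter values. If $d$ is the deletion probability and $s$ the signal-to-noise ratio per surviving base, this gap has order $(ds)^{1/5}$ when $s^3\le d^2$, and order $(d/s)(1+\log(s^3/d^2))$ otherwise. The result covers the binary deletion/substitution channel, and gives the exact asymptotic capacity after many generations of the Thorne--Kishino--Felsenstein model. For coding DNA with an i.i.d.\ host known only to the encoder, we find the term of order $(1-d)s$ in the maximum rate as $s\to0$, both when $s/d\to\infty$ and when $s/d\to0$. The reading frame is lost between these two regimes, which can divide the rate by three.
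\end{abstract}

\section{Introduction}

A message written into a genome has to be read from a descendant of that genome. Balado~\cite{balado} asked how much information can survive this process. He analysed $m$ cascaded stages of Kimura's substitution model~\cite{kimura}, both for noncoding DNA, which may be overwritten, and for coding DNA, where the encoder may only exchange synonymous codons. Insertions and deletions (\emph{indels}), also considered in~\cite{balado10}, are the main problem left open in~\cite{balado}. It is suggested there that approximations based on realignment may be adequate.

The obstacle is that capacity is unknown even for the binary deletion channel~\cite{survey}. When the deletion probability $d$ is small, the loss is $(1+o(1))\,d\log(1/d)$~\cite{kms,km}, and this has been extended to vanishing substitution probabilities~\cite{kazemi}. When $d$ is close to one, capacity has order $1-d$~\cite{md}. For all $d$ it is now known to within a hundredth of a bit~\cite{papa}. There are also analytical and numerical bounds that allow substitutions~\cite{gallager,fde}, and recent results on the rates of i.i.d.\ inputs~\cite{jp,cubic}. However, many generations of mutation take us to a regime where substitutions are close to saturation and capacity is exponentially small. What is needed there is control of the \emph{relative} error, uniformly in the noise.

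This paper provides that control. For noncoding DNA, Theorem~\ref{thm:nc} determines the fraction of capacity lost through lack of synchronisation, up to absolute constants, for all parameters of the model in Section~\ref{sec:prelim}. The familiar $d\log(1/d)$ law turns out to be one end of a curve whose other end is a one-fifth power law. The fraction lost is never more than $O(d^{1/3})$, and it tends to zero when substitutions saturate, however many indels have occurred. Coding DNA behaves differently. Theorem~\ref{thm:c} shows that the reading frame becomes useless once the signal-to-noise ratio falls well below $d$, and gives the exact leading constants on either side of this transition.

Several ingredients are classical. Long runs have been used against deletions in~\cite{md}, and revealing alignment information is the basis of the bounds in~\cite{fde}. The idea of charging for isolated deletions is from~\cite{kms,km}, and our encoder for coding DNA uses Shannon strategies~\cite{shannon58}. The main new step is a converse valid for every input distribution. It shows that slowly varying inputs make the output redundant, whereas all other inputs spend information on the alignment.

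\section{Preliminary Concepts and Assumptions}\label{sec:prelim}

A strand is a sequence over $\mathcal X=\{\mathrm{A,C,T,G}\}$. The \emph{sign} $\xi(z)$ of a base is $+1$ for the purines A and G, and $-1$ for the pyrimidines C and T. A substitution is a transition if it keeps the sign, and a transversion otherwise. The genetic code divides the $64$ codons into sets $\mathcal S_{x'}$, one for each amino acid $x'$ and one for the stop symbol. Our assumptions on embedding are those of~\cite{balado}:
\begin{itemize}
\item \emph{Noncoding DNA may be chosen freely.} Its capacity per base is $\Cnc$.
\item \emph{Coding DNA must keep its translation.} The host amino acids $X'_1,X'_2,\dots$ are i.i.d.\ with pmf $p(x')$, and the $i$-th codon must lie in $\mathcal S_{X'_i}$. The encoder knows the whole host and the decoder does not. The largest rate per codon with vanishing average error probability is $\Rc$.
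\item \emph{No selection acts after embedding.} The decoder sees one mutated strand.
\end{itemize}

\textbf{Notation.} Logarithms are natural and rates are in nats. The binary entropy function is $h$, and $u$ is the uniform pmf on $\mathcal X$. For functions on $\mathcal X$ we put $\langle f,g\rangle=\frac14\sum_yf(y)g(y)$, with norm $\|\cdot\|$. The Bhattacharyya coefficient is $\BC(P,Q)=\sum\sqrt{PQ}$, so that $2-2\BC$ is the squared Hellinger distance. The constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are absolute, as is $c>0$, which may change from line to line. Terms $o(n)$ and $o(N)$ refer to growing blocklength over a fixed channel.

\subsection{Mutation channel model}

Substitutions are described by a matrix of Kimura type,
\[
4W(y|z)=\begin{cases}1+\eta+2\zeta,&y=z,\\ 1+\eta-2\zeta,&z\to y\text{ a transition},\\ 1-\eta,&z\to y\text{ a transversion}.\end{cases}
\]
Each input base is independently deleted with probability $d$. Otherwise it is a \emph{survivor}: it passes through $W$, and it is preceded by $i\ge0$ independent uniform bases with probability $(1-\beta)\beta^i$. Throughout the paper,
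\begin{equation}\label{eq:range}
0<d<1,\qquad 0\le\beta\le d,\qquad 0<\eta\le1,\qquad 0\le\zeta\le\eta .
\end{equation}
We define
\[
a=\frac{1-d}{1-\beta},\qquad \theta=(1-\beta)\eta,\qquad s=(1-\beta)\eta^2,
\]
so that $\theta^2\le s$ and $a\theta^2=(1-d)s$. The length $S_i$ of the output of the first $i$ bases has mean $ai$ and variance $i(1-d)(d+\beta)/(1-\beta)^2$. We call $s$ the signal-to-noise ratio per survivor.

\emph{Cascaded generations.} Let $\Pi$ be the one-generation Kimura matrix of~\cite{balado}, with substitution probability $0<q\le1/2$ and probability $\gamma q/3$ for each transversion, where $0<\gamma\le1$. Then $\Pi^m$ has parameters $(\lambda^m,\mu^m)$, where $\lambda=1-4\gamma q/3$ and $\mu=1-2(1-\gamma/3)q$.

Suppose also that, in continuous time, each base dies at rate $\qd>0$ per generation, and places a new uniform base just before itself at rate $\qi\le\qd$. This is the Thorne--Kishino--Felsenstein (TKF) model~\cite{tkf}, without its extra insertions at one end of the strand. By the formulas in~\cite{tkf}, after $m$ generations the family of a base is empty with probability $d$, and otherwise has geometric size with ratio $\beta$, where
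\begin{equation}\label{eq:tkf}
d=\qd b_m,\qquad \beta=\qi b_m,\qquad b_m=\frac{1-e^{-(\qd-\qi)m}}{\qd-\qi e^{-(\qd-\qi)m}} .
\end{equation}
Here $b_m=m/(1+\qd m)$ if $\qi=\qd$. Whatever the size of a nonempty family, it contains its ancestor with probability $\kappa=e^{-\qd m}/(1-d)$, and its other members are uniform. Hence $m$ generations give exactly the channel above, with $(\eta,\zeta)=(\kappa\lambda^m,\kappa\mu^m)$. Condition~\eqref{eq:range} holds, and
\begin{equation}\label{eq:snr}
(1-d)s=e^{-(\qd+\qi)m}\lambda^{2m}.
\end{equation}

\emph{The output as a stream.} Extend the input to an infinite sequence $X$. Let $T_1<T_2<\cdots$ be the positions of the survivors, and put $Z_k=X_{T_k}$. Take independent Bernoulli$(1-\beta)$ variables $B_j$, and let $k_j=1+B_1+\dots+B_{j-1}$. The output $Y_j$ is drawn from $W(\cdot|Z_{k_j})$ if $B_j=1$, and from $u$ otherwise. Therefore, given $X$, $T$ and $(B_i,Y_i)_{i<j}$,
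\begin{equation}\label{eq:stream}
Y_j\sim\Wt(\cdot|Z_{k_j}),\qquad \Wt=(1-\beta)W+\beta u .
\end{equation}
We write $\phi(z)=(4W(\cdot|z)-1)/\eta$, so that $4\Wt(\cdot|z)=1+\theta\phi(z)$. The function $\phi(z)$ has mean zero, takes values in $[-1,3]$, and satisfies $\|\phi(z)\|^2\le3$.

We use Dobrushin's theorem~\cite{dobrushin}: if each letter of a finite input alphabet independently produces a string of finite positive mean length, then capacity is the limit of $1/n$ times the largest mutual information over $n$ input letters. For any variable $U$ and $N=\lceil an\rceil$,
\begin{equation}\label{eq:fixed}
I(U;Y^{S_n})\le I(U;Y^N)+H(S_n)+E(S_n-N)^+\log4=I(U;Y^N)+o(n).
\end{equation}
Converses may therefore be proved for outputs of fixed length.

\section{Capacity Analysis}

\subsection{Noncoding DNA}

Let $C(W)$ be the capacity of the symmetric memoryless channel $W$. We compare $\Cnc$ with the two explicit quantities
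\[
\Cre=(1-d)\,C(W),\qquad C_0=a\,C(\Wt).
\]
The first is the capacity when the decoder is told the alignment. The second treats inserted bases as extra substitution noise. Since $\theta^2/2\le C(\Wt)\le3\theta^2$, we have $C_0\asymp(1-d)s$.

All rows of $\Wt$ have the same entropy. The chain rule and~\eqref{eq:stream} thus give, for every input distribution,
\begin{equation}\label{eq:identity}
I(X;Y^N)=N\,C(\Wt)-\mathsf A-\mathsf D,
\end{equation}
where
\[
\mathsf A=\sum_{j\le N}I(Z_{k_j};Y_j\,|\,X,Y^{j-1}),\qquad \mathsf D=D(P_{Y^N}\|u^N).
\]
In particular $\Cnc\le C_0$. The loss $\mathsf A$ comes from uncertainty about the alignment, and $\mathsf D$ is the redundancy of the output. Our first lemma shows that slowly varying signs create redundancy.

\begin{lem}\label{lem:red}
Cut $\{1,\dots,N\}$ into $\lfloor N/b\rfloor$ windows of length $b$ and a remainder. Let $\Xi$ be the average over the windows $J$ of $E\big(\sum_{j\in J}B_j\xi(Z_{k_j})\big)^2$, and put $\Psi=\eta^2(\Xi/b-(1-\beta))$. If $\Psi\ge0$, then
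\[
\mathsf D\ge\lfloor N/b\rfloor\min(1,\Psi)^2/8 .
\]
\end{lem}
\begin{proof}
Let $\Sigma=\sum_{j\in J}\xi(Y_j)$. Given $X,T,B$, the summands are independent with means $\eta B_j\xi(Z_{k_j})$. So the average of $E[\Sigma^2/b-1]$ over the windows is $\Psi$. Under the uniform law, for $0\le t\le1/4$,
\[
Ee^{t(\Sigma^2/b-1)}\le e^{-t}(1-2t)^{-1/2}\le e^{2t^2}.
\]
Divergence from a product law is superadditive. Its variational formula therefore gives $\mathsf D\ge\lfloor N/b\rfloor(t\Psi-2t^2)$. Take $t=\min(1,\Psi)/4$.
\end{proof}

The second lemma limits how quickly the output can distinguish two alignments. Let $\chi(z,z')$ be $s$ if the signs of $z$ and $z'$ differ, $(1-\beta)\zeta^2$ if $z\ne z'$ have equal signs, and $0$ if $z=z'$. For $\mathbf z=(z_1,\dots,z_k)$, let $Q_{\mathbf z}$ be the law of the string obtained by passing $\mathbf z$ through $W$ and making geometric insertions in each of the $k+1$ gaps.

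\begin{lem}\label{lem:hel}
For $\mathbf z,\mathbf z'\in\mathcal X^k$ we have $1-\BC(Q_{\mathbf z},Q_{\mathbf z'})\le8\sum_i\chi(z_i,z'_i)$.
\end{lem}
\begin{proof}
First let $k=1$ and $z\ne z'$. The output has length $g$ with probability $g(1-\beta)^2\beta^{g-1}$, so $E[1/g]=1-\beta$. Given $g$, the survivor is uniformly placed. Put $f_\pm=4W(\cdot|z)\pm4W(\cdot|z')$. Given $g$, the squared Hellinger distance is at most
\[
E\,\frac{(\sum_{i\le g}f_-(y_i))^2}{g\sum_{i\le g}f_+(y_i)},
\]
where the $y_i$ are independent and uniform, and $0/0=0$. Exchanging $z$ with $z'$, and the other two bases with each other, preserves $f_+$ and negates $f_-$. Applying this exchange to a single $y_i$ shows that the cross terms vanish. The entries of $W$ give $f_-^2\le8f_+\chi(z,z')/(1-\beta)$. After averaging over $g$, the squared Hellinger distance is thus at most $8\chi(z,z')$.

Next suppose that $\mathbf z$ and $\mathbf z'$ differ only at indices of one parity. Revealing the output positions of the other survivors splits the string into independent pieces. The pieces whose laws differ are of the kind just treated. Squared Hellinger distance is subadditive over products, so it is at most $8\sum_i\chi(z_i,z_i')$. In general, change the odd indices first and then the even ones. The triangle inequality gives $2-2\BC\le16\sum_i\chi(z_i,z_i')$.
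\end{proof}

The third lemma analyses repetition coding with coarse realignment. We state it so that it also applies to coding DNA. The input consists of independent \emph{runs} of $L$ bases. Each run has a label $V$ with a finitely supported pmf $\pi$, and its bases follow a law that depends only on $V$. Let $\phi_v$ be the expected average of $\phi$ over a run with label $v$, and put
\[
\Lambda_v=1+\theta(\phi_v-E\phi_V),\qquad G=E\langle1+\theta\phi_V,\log\Lambda_V\rangle .
\]
Group the runs into \emph{blocks} of $R$ runs. Round the output positions of the block boundaries to $\hat S_f=\Delta\lceil S_{fLR}/\Delta\rceil$, for $f\ge0$, where $\Delta$ is a positive integer.

\begin{lem}\label{lem:runs}
Let $\theta\le1/8$, and let $0=n_0\le\dots\le n_R$ be integers with increments at most $w$. Put
\[
E_*=\Delta-1+\max_{l\le R}E|S_{lL}-n_l|,\qquad H_*=\sup_fH(\hat S_{f+1}-\hat S_f).
\]
As the number of blocks grows, the mutual information per run between the labels and the output has lower limit at least
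\[
aLG-44\,\theta^2E_*-18\,\theta^4w(w-1)e^{6\theta^2w}-H_*/R .
\]
\end{lem}
\begin{proof}
Revealing all the $\hat S_f$ adds at most $H_*/R$ per run to the mutual information. To run $l$ of block $f$ assign the window $J=(\hat S_f+n_{l-1},\hat S_f+n_l]$. The windows overrun the finite output by a bounded number of letters, which we also reveal. The labels are independent, so we may add the informations about the individual labels. With $\mathcal L_v=\prod_{j\in J}\Lambda_v(Y_j)$, the information about the label $V$ of this run is at least
\begin{equation}\label{eq:var}
E\log\mathcal L_V-\log E\sum_v\pi(v)\mathcal L_v .
\end{equation}

Let $g_v(z)=\langle1+\theta\phi(z),\log\Lambda_v\rangle$. We have $|\Lambda_v-1|\le4\theta$ and $|\langle\phi(z),\phi_v-E\phi_V\rangle|\le6$, so $|g_v|\le22\theta^2$. Given the labels, $X$ and $T$, the variable $\hat S_f$ is a stopping time for $(B_j,Y_j)$. Hence~\eqref{eq:stream} gives
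\[
E\log\mathcal L_V=E\sum_{j\in J}g_V(Z_{k_j}).
\]
If $J$ is replaced by the set of output positions actually produced by the run, the right side becomes $aLG$. The two sets differ in at most $2E_*$ positions on average. So the first term of~\eqref{eq:var} is at least $aLG-44\theta^2E_*$.

Given $X,T,B$, the mean of $\mathcal L_v$ is $\prod_{j\in J}(1+B_je_v(Z_{k_j}))$, where $e_v(z)=\eta\theta\langle\phi(z),\phi_v-E\phi_V\rangle$. The linear terms of this product vanish when averaged over $v$. Moreover $|e_v|\le6\eta\theta$, and the $B_j$ with $j\in J$ are i.i.d. Therefore
\[
E\sum_v\pi(v)\mathcal L_v\le(1+6\theta^2)^w-6\theta^2w\le1+18\,\theta^4w(w-1)e^{6\theta^2w}.\qedhere
\]
\end{proof}

We can now state the main result. Put $\nu=s^3/d^2$ and
\[
\Phi(d,s)=\begin{cases}(ds)^{1/5},&\nu\le1,\\ (d/s)(1+\log\nu),&\nu\ge1.\end{cases}
\]

\begin{thm}\label{thm:nc}
(a) There are absolute constants $c_1,c_2>0$ such that, for all parameters satisfying~\eqref{eq:range},
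\[
c_1\Phi(d,s)\le1-\frac{\Cnc}{C_0}\le c_2\Phi(d,s).
\]
(b) As $\nu\to\infty$, uniformly over~\eqref{eq:range},
\[
\Cnc=\Cre-(1+o(1))\,(d+\beta)\log\min\Big(\frac sd,\frac{s^3}{d^2}\Big).
\]
\end{thm}
\begin{proof}
See Appendices~\ref{app:sparse} and~\ref{app:dense}.
\end{proof}

\noindent\textbf{Remarks.} If $\zeta=0$ only the signs carry information. Taking also $\beta=0$ and $\eta=1-2p$, the binary channel with deletion probability $d$ and crossover probability $p<1/2$ has capacity
\[
(1-d)(\log2-h(p))\,\big[1-\Theta\big(\Phi(d,(1-2p)^2)\big)\big].
\]
For every fixed $d$ the erasure bound is thus asymptotically exact as $p\to1/2$, with relative error of order $(1-2p)^{2/5}$. At $p=0$, part (b) recovers the leading term of~\cite{kms,km}.

The ratio $\Phi/d^{1/3}$ equals $\nu^{1/15}$ for $\nu\le1$ and $\nu^{-1/3}(1+\log\nu)$ for $\nu\ge1$. Hence
\begin{equation}\label{eq:phimax}
\Phi=O\big(\min(d^{1/3},s^{1/5})\big),\qquad\text{and}\quad \Phi\asymp d^{1/3}\ \text{ when }\nu\asymp1 .
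\end{equation}

\begin{cor}\label{cor:nc}
Consider $m$ generations of the model~\eqref{eq:tkf}. For fixed mutation rates and $m\to\infty$,
\[
\Cnc=\tfrac12\,e^{-(\qd+\qi)m}\big(\lambda^{2m}+2\mu^{2m}\big)\big(1-\Theta(s^{1/5})\big),\qquad s\le\lambda^{2m}.
\]
If $\alpha=\qd/\log(1/\lambda)$ is sufficiently small, then $\sup_{m\ge1}(1-\Cnc/C_0)\asymp(\alpha\log(1/\alpha))^{1/3}$.
\end{cor}
\begin{proof}
We have $d\to1$ and $C(\Wt)=\frac12(1-\beta)^2(\eta^2+2\zeta^2)(1+O(\sqrt s))$. The first claim follows from Theorem~\ref{thm:nc}(a) and~\eqref{eq:snr}.

For the second, put $t=m\log(1/\lambda)$, so that $d\le\alpha t$ and $s\le e^{-2t}$. Applying~\eqref{eq:phimax} on either side of $t=\log(1/\alpha)$ gives the upper bound. When $t/\log(1/\alpha)\in[\frac14,\frac12]$, we have $d\asymp\alpha t$ and $s\asymp e^{-2t}$. As $t$ moves in steps of at most $\log3$, some $m$ in this range has $\nu\asymp1$. This gives the lower bound.
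\end{proof}

\paragraph{Biological interpretations}
Up to a constant, $\alpha$ is the ratio of the deletion rate to the transversion rate. When it is small, the memoryless expression $C_0$ is accurate at \emph{all} times, which supports the suggestion in~\cite{balado} for noncoding DNA. The codes that achieve this change with the intended storage time. While $s\ge d^{1/2}$ they use independent bases. For $d^{2/3}\ll s\le d^{1/2}$ they repeat each base about $d/s^2$ times, and individual indels are still detected. After that they use longer runs, and only the accumulated drift is followed.

\subsection{Coding DNA}

\subsubsection{Achievable Rate}
A \emph{strategy} $\sigma$ selects a codon $\sigma(x')\in\mathcal S_{x'}$ for each $x'$. Its mean effect on codon position $i\in\{1,2,3\}$ is
\[
m_i(\sigma)=\sum_{x'}p(x')\,\phi(\sigma(x')_i).
\]
Let $\rk$ be the radius of the smallest ball containing all the triples $(m_1,m_2,m_3)(\sigma)$, in the norm $(\sum_i\|m_i\|^2)^{1/2}$. Let $\rl$ be the radius of the smallest ball containing all the points $(m_1+m_2+m_3)(\sigma)/\sqrt3$. Both radii depend only on $p(x')$ and $\zeta/\eta$. The second ignores the position of a base within its codon.

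\begin{thm}\label{thm:c}
Let $s\to0$ subject to~\eqref{eq:range}. Uniformly in the host pmf:

(a) if $s/d\to0$, then $\Rc=\frac12(1-d)s\,(\rl^2+o(1))$;

(b) if $s/d\to\infty$, then $\Rc=\frac12(1-d)s\,(\rk^2+o(1))$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:coding}.
\end{proof}

When $\gamma<1$ we have $\zeta/\eta=(\mu/\lambda)^m\to0$. Then $\phi(z)$ tends to $\xi(z)\xi(\cdot)$, and only signs matter. Let $\rho(x')$ be the difference between the largest and smallest numbers of purines in a codon of $\mathcal S_{x'}$. The genetic code gives
\[
\rho(x')=\begin{cases}2,&x'\in\{\text{Arg, Ser}\},\\ 1,&x'\in\{\text{Ala, Gly, Ile, Leu, Pro, Thr, Val}\},\\ 0,&\text{otherwise},\end{cases}
\]
and $\rl^2\to(E\rho(X'))^2/3$. Together with~\eqref{eq:snr}, this proves the following.

\begin{cor}\label{cor:c}
In the model~\eqref{eq:tkf} with fixed mutation rates and $\gamma<1$, as $m\to\infty$,
\[
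\Rc=\Big(\tfrac16\big(E\rho(X')\big)^2+o(1)\Big)\,e^{-(\qd+\qi)m}\lambda^{2m}\quad\text{nats/codon}.
\]
\end{cor}

\noindent\textbf{Remarks.} Let $\zeta/\eta\to0$. If the host contains neither Arg nor Ser, only the third base can change sign. Then $\rk^2=(E\rho(X'))^2=3\rl^2$ in the limit, so losing the reading frame divides the leading term by three. For uniformly distributed host codons, $E\rho(X')=53/64$, and the constant in Corollary~\ref{cor:c} is about $0.114$.

The rate formula in~\cite{balado} takes the auxiliary variable of Gel'fand and Pinsker~\cite{gp} to be the codon itself. It gives no positive rate for large $m$ when $H(X')>0$. By Corollary~\ref{cor:c}, the true rate remains positive whenever $E\rho(X')>0$, even with indels. That formula is therefore only a lower bound in general.

\subsubsection{Capacity}
As in~\cite{balado}, let $C_{\mathrm c}$ be the supremum of $\Rc$ over host distributions. The error term in Corollary~\ref{cor:c} is uniform in $p(x')$, so under its hypotheses
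\[
C_{\mathrm c}\sim\tfrac23\,e^{-(\qd+\qi)m}\lambda^{2m}\sim\tfrac49\cdot3\Cnc .
\]
This constant is attained exactly by the hosts supported on $\{\text{Arg, Ser}\}$.

\paragraph{Biological interpretations}
In the long term, a blind decoder can do no better, to first order, than to read the local purine content of the gene. The value of an amino acid is then given by $\rho(x')$ rather than by its number of codons. Leu has a smaller $\rho$ than the other two amino acids with six codons, and the stop symbol has a smaller $\rho$ than Ile, although both have three codons. These are the same two symbols whose rates were seen to fall away in the substitution-only plots of~\cite{balado}.

\section{Conclusions}

For the channels~\eqref{eq:range} we have determined the cost of synchronisation in noncoding DNA up to absolute constants, and the cost of losing the reading frame in coding DNA to first order at low signal-to-noise ratio. We have not found the constant in the one-fifth power law, nor the rate of coding DNA in the crossover region $s\asymp d$. Channels with more insertions than deletions, indels of several bases, and selection against frameshifts also lie outside our results.

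\appendix

\subsection{Theorem~\ref{thm:nc} for large $\nu$}\label{app:sparse}

Let $\nu\to\infty$, so that $d\to0$ and $a\to1$. Put
\[
\omega=\min(s/d,\nu),\qquad t=\log\omega,\qquad L_0=\max(1,d/s^2).
\]
Then $\sqrt\nu\le\omega\le\nu$ and $dL_0/s=1/\omega$. If $\theta>1/8$, then $s>1/64$ and $\log(1/d)\le t+O(1)$. Since $\beta\log(d/\beta)\le d$, it follows that
\begin{equation}\label{eq:hb}
h(d)\le dt+O(d),\qquad h(\beta)\le\beta t+O(d)\qquad(\theta>1/8).
\end{equation}

Consider one use of~\eqref{eq:stream} with uniform $Z$. The chain rule gives $\Cre-C_0=aI(B;Y|Z)$. This is at most $h(\beta)$. It is also at most $\beta D(u\|W(\cdot|z))\le-\beta\log(1-\eta)$. Thus
\begin{equation}\label{eq:bench}
0\le\Cre-C_0\le\begin{cases}O(d),&\theta\le1/8,\\ \beta t+O(d),&\theta>1/8.\end{cases}
\end{equation}

\paragraph{Lower bound in (b)}
If $\theta>1/8$, use uniform i.i.d.\ bases. Revealing the output length of every base costs at most $h(d)+h(\beta)$ per base and makes the rate $\Cre$. Then~\eqref{eq:hb} gives the bound.

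If $\theta\le1/8$, apply Lemma~\ref{lem:runs} to runs that repeat a uniform base, so that $G=C(\Wt)$. Take
\[
L=w=\lceil d/s^2\rceil,\qquad R=\lceil1/s\rceil,\qquad\Delta=1,\qquad n_l=lL .
\]
Then $E_*\le2dLR$, $\theta^2w\le2$ and $\theta^4(w-1)\le d$. The first two error terms are therefore $O(d)$ per base. The numbers of deletions and insertions in a block have means at most $dLR$ and $\beta LR$, and $dLR\ge1/\omega$. A nonnegative integer variable with mean at most $v$ has entropy at most $v+v\log(1+1/v)$. Hence $H_*/(LR)\le(d+\beta)t+O(d)$. With~\eqref{eq:bench} we obtain $\Cnc\ge\Cre-(d+\beta)t-O(d)$.

\paragraph{Upper bound in (b)}
Mark each output position with $B_j$ and, if $B_j=1$, with the number of bases deleted just before that survivor. The marks are i.i.d. Writing $K$ for their sequence,
\begin{equation}\label{eq:second}
I(X;Y^N)=N(1-\beta)C(W)-\mathsf D-I(K;Y^N|X).
\end{equation}
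Cut the output into blocks of $R=\lceil t^3/s\rceil$ windows, each of length $\ell=\lceil L_0t^4\rceil$. Put $\tau=R\ell$, and assume without loss that $\tau$ divides $N$. A block contains an indel with probability at most $\epsilon=(d+\beta)\tau=O(t^7/\omega)$.

Call a window \emph{flat} if the input bases that it would display, were its block free of indels, all have the same sign. Flatness is determined by $X$ and the marks of earlier blocks. Let $F$ be the expected fraction of flat windows.

Suppose that $F\ge1/t$. In Lemma~\ref{lem:red} with $b=\ell$ we have $\Xi\ge F(1-\epsilon)\ell^2$, and so $\Psi\ge s\ell/(3t)$ for large $\omega$. Consequently
\[
\mathsf D/N\ge c\min(1/\ell,\ s^2\ell/t^2)\ge c\,d\min(\omega/t^4,\ t^2),
\]
which eventually exceeds $(d+\beta)t$.

Suppose instead that $F<1/t$. By the chain rule, $I(K;Y^N|X)$ is at least the sum over blocks of the information between the marks and the output of a block, given $X$ and the earlier marks. By Markov's inequality, all but an expected fraction $t^{-1/2}$ of the blocks have at most $R/\sqrt t$ flat windows. Fix such a block, and call its last $\lceil2R/\sqrt t\rceil$ windows its tail.

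Let $\mathcal E$ be the event that the only indel in the block is one deletion before the tail. It has probability $(1-o(1))d\tau$. On $\mathcal E$, the input displayed in the tail is shifted by one place. This changes at least one sign in each of at least $R/\sqrt t$ windows. Let $P_1$, $P_0$ and $P$ be the laws of the output signs in the tail given $\mathcal E$, given no indel, and unconditionally. Then
\[
\BC(P_0,P_1)\le(1-\eta^2)^{R/(2\sqrt t)}\le1/\omega .
\]
So some set $\mathcal A$ has $P_1(\mathcal A)\ge1-1/\omega$ and $P_0(\mathcal A)\le1/\omega$. It has $P(\mathcal A)\le\epsilon+1/\omega$, whence
\[
D(P_1\|P)\ge(1-1/\omega)\log\frac1{\epsilon+1/\omega}-\log2=(1-o(1))\,t .
\]
The same holds for a single insertion before the tail, which shifts the input the other way and has probability $(1-o(1))\beta\tau$. The two events are disjoint, so the block contributes at least $(1-o(1))(d+\beta)\tau t$. In both cases,~\eqref{eq:second} and~\eqref{eq:fixed} complete the proof of (b).

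\paragraph{Consequence for (a)}
By (b) and~\eqref{eq:bench}, there is an absolute $\nu_0\ge1$ such that $dt/2\le C_0-\Cnc\le3dt$ whenever $\nu\ge\nu_0$. In this range $C_0\asymp s$ and $t\asymp1+\log\nu$, so (a) follows.

\subsection{Theorem~\ref{thm:nc} for $\nu\le\nu_0$}\label{app:dense}

Put $\delta=(ds)^{1/5}\le1$. In this range $\Phi\asymp\delta$, and
\begin{equation}\label{eq:delta}
\delta^2/s=\nu^{-1/5}\ge\nu_0^{-1/5}.
\end{equation}

\paragraph{Lower bound on capacity}
If $\theta>1/8$, then $\delta\ge c$ by~\eqref{eq:delta}, and there is nothing to prove. Otherwise use Lemma~\ref{lem:runs} with
\[
L=3\Big\lceil\frac{\delta}{(1-d)s}\Big\rceil,\quad R=\lceil\delta^{-2}\rceil,\quad\Delta=\lceil\delta^2/\theta^2\rceil,\quad n_l=\lfloor alL\rfloor,\quad w=\lceil aL\rceil .
\]
By~\eqref{eq:delta}, $L(1-d)s\asymp\delta$, $\theta^2\Delta\asymp\delta^2$ and $\theta^2w=O(\delta)$. The variance of $S_{LR}$ is $O(\delta^4/\theta^4)=O(\Delta^2)$, so $E_*=O(\Delta)$. The integer $(\hat S_{f+1}-\hat S_f)/\Delta$ has bounded variance, so $H_*=O(1)$. All three error terms are then $O(\delta^2)$ per run. The rate per base is at least
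\begin{equation}\label{eq:ach}
aG-O\big((1-d)s\delta\big).
\end{equation}
For runs that repeat a uniform base, this is $C_0(1-O(\delta))$.

\paragraph{Indexing by survivors}
Let $O_k$ be the output string that precedes the $k$-th survivor. Let $U$ be any variable that, jointly with $X$, is independent of the channel's randomness. For a bounded function $\psi$ of pmf's on $\mathcal X$,
\begin{equation}\label{eq:reindex}
\sum_{j\le N}E\psi\big(P_{Z_{k_j}|U,Y^{j-1},k_j}\big)=\frac1{1-\beta}\sum_{k\le(1-\beta)N}E\psi\big(P_{Z_k|U,O_k}\big)+o(N).
\end{equation}
Indeed, $B_j$ is independent of $U$, $X$, $T$ and the past, so the $j$-th term may be multiplied by $B_j/(1-\beta)$. On $\{B_j=1,k_j=k\}$ we have $Y^{j-1}=O_k$, and the two conditional laws agree. Finally, $E|\sum_{j\le N}B_j-(1-\beta)N|=o(N)$.

\paragraph{A lower bound on the alignment loss}
Take $U=X$, and let $\psi(P)$ be the mutual information across $\Wt$ with input law $P$. This function is concave, so further conditioning can only lower its mean. In particular, $\mathsf A$ is at least the left side of~\eqref{eq:reindex}. Since $\|\Wt(\cdot|z)-\Wt(\cdot|z')\|_1^2=4(1-\beta)\chi(z,z')$, Pinsker's inequality gives
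\begin{equation}\label{eq:pinsker}
\psi(P)\ge\frac{1-\beta}2\sum_{z,z'}P(z)P(z')\chi(z,z').
\end{equation}

Divide the survivors into blocks of $\tau$. For each block, condition also on the input and output positions of the last survivor before it. The input is then fixed, the earlier output is irrelevant, and the channel starts afresh. Renumber the survivors of the block as $Z_1,\dots,Z_\tau$. Let $Z'_1,\dots,Z'_\tau$ come from the same input and starting point, with independent deletions. Put $\chi_k=\chi(Z_k,Z_k')$.

The observation available before survivor $k$ has conditional law $Q_{Z^{k-1}}$. Let $\bar Q$ be its marginal law. By Bayes' rule, the mean of the double sum in~\eqref{eq:pinsker} at the posterior of $Z_k$ is
\[
E\Big[\chi_k\sum_o\frac{Q_{Z^{k-1}}(o)\,Q_{(Z')^{k-1}}(o)}{\bar Q(o)}\Big]\ge E\big[\chi_k\,\BC(Q_{Z^{k-1}},Q_{(Z')^{k-1}})^2\big],
\]
where we used the Cauchy--Schwarz inequality. By Lemma~\ref{lem:hel}, $\BC^2\ge1/2$ as long as $\sum_{i<k}\chi_i\le1/32$. Summing over $k$, the contribution of the block to our lower bound on $\mathsf A$ is at least
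\begin{equation}\label{eq:block}
\frac14E\min\Big(\frac1{32},\sum_k\chi_k\Big)\ge\frac1{128}E\min\big(1,\ s\,\#\{k:\xi(Z_k)\ne\xi(Z'_k)\}\big).
\end{equation}

Under the same conditioning, put $g_k=E\xi(Z_k)$. With positions measured from the start of the block, $P(T_k=i)=\binom{i-1}{k-1}(1-d)^kd^{i-k}$. Hence
\[
\frac{P(T_{k+1}=i)}{P(T_k=i)}=\frac{(i-k)(1-d)}{kd}.
\]
Under the law of $T_k$, this ratio has mean $1$ and variance $1/(kd)$. Whatever the input, it follows that
\begin{equation}\label{eq:lip}
|g_{k+1}-g_k|\le(kd)^{-1/2}.
\end{equation}

\paragraph{Upper bound on capacity}
Put $K_0=10^8\nu_0$, $\ell=\lceil K_0\delta/s\rceil$, $R=\lceil\delta^{-2}\rceil$ and $\tau=2R\ell$. Then $\ell\ge10^8$, $\ell\asymp\delta/s$ and $\tau\asymp1/(s\delta)$. Let $n'$ be $(1-\beta)N$ rounded down to a multiple of $\tau$. By~\eqref{eq:fixed} and~\eqref{eq:identity}, it suffices to show that
\begin{equation}\label{eq:goal}
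\mathsf A+\mathsf D\ge c\,n's\delta-o(N).
\end{equation}
Split the first $n'$ survivors into consecutive \emph{groups} of $\ell$, and let
\[
F=\frac1{n'}\sum_{\text{groups}}E\Big|\sum_{k\in\text{group}}\xi(Z_k)\Big| .
\]

\emph{Case 1: $F\ge1/10$.} Use Lemma~\ref{lem:red} with $b=\lceil10^{-4}\ell/(1-\beta)\rceil$. The number of survivors in an output window is binomial with mean $\ell'=(1-\beta)b$. Here $\ell'\ge10^{-4}\ell\ge10^4$ and $\ell'+1\le\ell/2500$.

At most $n'/\ell$ windows straddle the end of a group. By Cauchy--Schwarz, the expected number of survivors in these windows is at most
\[
\sqrt{(n'/\ell)(N/b)\,\ell'(\ell'+1)}\le n'/50+o(N).
\]
By the triangle inequality, the average over windows of $E|\sum_{j\in J}B_j\xi(Z_{k_j})|$ is then at least $\ell'/20$ for large $N$. Thus $\Xi\ge(\ell')^2/400$, and
\[
\Psi=s(\Xi/\ell'-1)\ge s\ell'/800\ge c\delta .
\]
Lemma~\ref{lem:red} gives $\mathsf D\ge c\,n'\delta^2/\ell$, which implies~\eqref{eq:goal}.

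\emph{Case 2: $F<1/10$.} Call a group \emph{steady} if its values $g_k$ are all at least $0.9$, or all at most $-0.9$. The absolute sum of the signs in a steady group has conditional mean at least $0.9\ell$. So the expected fraction of steady groups is below $1/9$. Let $R'$ be the number of unsteady groups in the second half of a block. The average of $E[R'/R]$ over the blocks is then at least $7/9$.

By~\eqref{eq:lip}, the increments of $g_k$ in the second half are at most $1/\Gamma$, where $\Gamma=\sqrt{K_0}\,\delta^2/s\in[1,\ell]$. An unsteady group therefore contains an index with $|g_k|<0.9$, and hence at least $\Gamma/20$ indices with $|g_k|\le0.95$. Let $\mathcal K$ be the set of all these indices, so that $|\mathcal K|\ge R'\Gamma/20$. At each $k\in\mathcal K$, the signs of $Z_k$ and $Z_k'$ differ with probability $(1-g_k^2)/2\ge1/25$.

For $0\le v\le|\mathcal K|$, concavity gives $|\mathcal K|\min(1,sv)\ge v\min(1,s|\mathcal K|)$. The last expectation in~\eqref{eq:block} is therefore at least
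\[
\frac1{25}\min\Big(1,\frac{sR'\Gamma}{20}\Big)\ge\frac{R'}{25R},
\]
because $sR\Gamma\ge\sqrt{K_0}\ge20$. Summing over the blocks gives $\mathsf A\ge c\,n'/\tau-o(N)$. This implies~\eqref{eq:goal} and completes the proof of Theorem~\ref{thm:nc}.

\subsection{Proof of Theorem~\ref{thm:c}}\label{app:coding}

By the minimax theorem, the squared radius of the smallest ball containing a finite set is the largest variance of a distribution on that set. The centre of the ball lies in the convex hull of the set. We also use the following Taylor expansion. If two pmf's have densities $1+\epsilon f$ and $1+\epsilon g$ with respect to the uniform law, with $f,g=O(1)$, then their divergence is
\begin{equation}\label{eq:taylor}
\tfrac12\epsilon^2\|f-g\|^2+O(\epsilon^3).
\end{equation}
For the lower bounds, the encoder sends a sequence of strategies and applies each to the current amino acid. As the host is i.i.d., Dobrushin's theorem applies to the channel from strategies to output strings.

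\paragraph{Lower bound in (a)}
Draw labels from a distribution on strategies that attains the variance $\rl^2$, and use one strategy throughout each run. Then $\phi_\sigma=(m_1+m_2+m_3)(\sigma)/3$. Expanding the logarithm gives $G=\theta^2\rl^2/6+O(\theta^3)$. Eventually $\nu\le1$, and $\delta\to0$. Multiplying~\eqref{eq:ach} by three gives the claimed rate per codon.

\paragraph{Upper bound in (a)}
Consider a code with message $M$ and $n$ codons. Extend the host by i.i.d.\ amino acids, encoded with a fixed strategy. By Fano's inequality and~\eqref{eq:fixed}, it suffices to bound $I(M;Y^N)$ for $N=\lceil3an\rceil$.

Let $\mathcal P$ be the convex hull of the points $\phi_\sigma$. It lies in a ball of radius $\rl/\sqrt3$ with centre $\phi_*\in\mathcal P$. Bound $I(M;Y^N)$ using the i.i.d.\ reference law $(1+\theta\phi_*)/4$. Then~\eqref{eq:taylor}, convexity and~\eqref{eq:reindex} give
\begin{equation}\label{eq:cconv}
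I(M;Y^N)\le\frac{\theta^2}{2(1-\beta)}\sum_{k\le(1-\beta)N}E\big\|E[\phi(Z_k)|M,O_k]-\phi_*\big\|^2+O(N\theta^3)+o(N).
\end{equation}
We show in two steps that these conditional means are close to $\mathcal P$. Let $\mathbf c_k$ be the input codon containing survivor $k$, and let $\bar\phi(\mathbf c_k)$ be the average of $\phi$ over its three bases.

\emph{The position within the codon is unknown.} Put $\tau=\lceil(ds)^{-1/2}\rceil$, so that $s\tau\to0$ and $d\tau\to\infty$. For $k>\tau$, condition further on $X$ and on the input and output positions of survivor $k-\tau$. By Lemma~\ref{lem:hel}, any two subsequent deletion patterns give laws for the rest of $O_k$ that are within $4\sqrt{s\tau}$ in total variation. So the posterior of $T_k$ is within this mean distance of its negative binomial prior.

That prior is unimodal. Its largest atom is $O((d\tau)^{-1/2})$ by the Kolmogorov--Rogozin inequality~\cite{rogozin}, since it is the law of a sum of $\tau$ independent variables whose largest atom is $1-d$. The values of $\phi-\bar\phi$ sum to zero over each codon, so their partial sums along the input are bounded. Summation by parts and Jensen's inequality now give
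\begin{equation}\label{eq:phase}
E\big\|E[\phi(Z_k)-\bar\phi(\mathbf c_k)\,|\,M,O_k]\big\|=O\big(\sqrt{s\tau}+(d\tau)^{-1/2}\big)=o(1).
\end{equation}

\emph{The amino acid is unknown.} Let $\mathcal H_i$ consist of $M$ and of the positions and noisy values of all survivors before input position $i$. The host is independent of $M$ and of the deletions, and $C(W)\le3\eta^2$. Using $\beta\le d$,
\[
\sum_{l\le n}I(X'_l;\mathcal H_{3n+1})\le3n(1-d)C(W)\le9ns .
\]
By Pinsker's inequality and convexity, the law of $X'_{\lceil i/3\rceil}$ given $\mathcal H_i$ is within $O(\sqrt s)$ of $p(x')$ in mean total variation, on average over $i\le3n$. The survival of base $i$ is independent of $\mathcal H_i$ and the host, so the same bound holds on average over the survivors. Moreover, $(M,O_k)$ is a function of $\mathcal H_{T_k}$ and of independent insertions. Hence the bound also holds for the amino acid of $\mathbf c_k$ given $(M,O_k)$, on average over $k$ as $n\to\infty$.

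Now write $E[\bar\phi(\mathbf c_k)|M,O_k]$ as an average over that amino acid. Replacing its posterior weights by $p(x')$ produces a point of $\mathcal P$, at mean distance $O(\sqrt s)$. Together with~\eqref{eq:phase}, this bounds the average summand in~\eqref{eq:cconv} by $\rl^2/3+o(1)$. Therefore $\Rc\le\frac12a\theta^2(\rl^2+o(1))$, as required.

\paragraph{Part (b)}
Here $d,\beta\to0$ and $\eta^2\sim s$. Pass a random codon $(X_1,X_2,X_3)$ through three copies of $W$. With respect to the uniform law, the output $\mathbf Y$ has density
\begin{equation}\label{eq:density}
1+\eta\sum_{i=1}^3E[\phi(X_i)](y_i)+O(\eta^2),
\end{equation}
and the three linear terms are orthogonal.

For the lower bound, use i.i.d.\ strategies that attain the variance $\rk^2$. By~\eqref{eq:taylor} and~\eqref{eq:density}, a correctly aligned codon conveys $\frac12\eta^2\rk^2+O(\eta^3)$ nats. Fix $\epsilon>0$ and cut the input into blocks of $3\lceil\epsilon/(3d)\rceil$ bases. Reveal the numbers of insertions and deletions in each block. This costs $O(d(1+\log(1+1/\epsilon)))=o(s)$ per base. It locates all blocks and identifies those without indels, whose expected fraction is at least $1-2\epsilon-o(1)$. Letting $\epsilon\to0$ gives the lower bound.

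For the upper bound, the channel is a degraded version of the one with substitutions only. The theorem of Gel'fand and Pinsker~\cite{gp} gives
\[
\Rc\le\max\,[I(U;\mathbf Y)-I(U;X')],
\]
where the maximum is over joint laws of $U$, $X'$ and a codon in $\mathcal S_{X'}$. Since $I(U;\mathbf Y)\le9\eta^2$, we may assume $I(U;X')\le9\eta^2$. By Pinsker's inequality, $(E[\phi(X_i)|U])_{i\le3}$ is then within mean distance $O(\eta)$ of the convex hull of the triples $(m_1,m_2,m_3)(\sigma)$. Take as reference law the output of the mixture of strategies at the centre of the enclosing ball. Equations~\eqref{eq:taylor} and~\eqref{eq:density} give $I(U;\mathbf Y)\le\frac12\eta^2\rk^2+O(\eta^3)$, which completes the proof.

\end{document}
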